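\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ritz}{\operatorname{Ritz}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\title{A C\'ea Lemma for Iterative Deep Ritz Methods,\\ with the Optimal Number of Ritz Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

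\begin{document}
\maketitle

\begin{abstract}
For an elliptic problem with an energy, the deep Ritz method is quasi-optimal on every trial class, convex or not. We show that the energy can be dispensed with. For strongly monotone problems, including problems of $p$-growth with $1<p<\infty$ and measurable coefficients, $O(\log(1/\varepsilon))$ Ritz minimizations over an arbitrary class produce one member of the class whose error is at most a constant times the best approximation error, plus $\varepsilon$. Only the solution has to be approximable. In Hilbert spaces, for an operator with condition number $\kappa$, the quasi-optimality constant is $O(\kappa)$ and the number of minimizations is $O(\kappa^2\log(1/\varepsilon))$. We prove a matching lower bound for all methods that combine Ritz steps linearly. We also show that the iteration without averaging can stall, for every choice of step sizes, as soon as $\kappa>2/\sqrt3$. Finally, we bound the error of the method run on one fixed Monte Carlo sample. The bound has a fast statistical rate and involves the complexity of a single network.\\
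\textbf{Key words}: deep Ritz method, monotone elliptic problem, C\'ea lemma, nonconvex trial class, oracle complexity
\end{abstract}

\section{Introduction}
Many elliptic equations are monotone without being the Euler--Lagrange equation of any energy. Convection--diffusion equations, oblique derivative problems and quasilinear equations with a nonsymmetric flux are examples. For finite elements the distinction is minor, because C\'ea's lemma holds in both cases: the Galerkin error is at most a constant times the best approximation error. The lemma reduces error analysis to a question about approximating the solution.

For neural solvers the distinction matters, since networks do not form a linear space or even a convex set. If there is an energy, the deep Ritz method (DRM) \cite{EYu} still satisfies C\'ea's lemma on any trial class \cite{MZ,KZ}. If there is none, the known substitutes have a price. Physics informed neural networks (PINN) \cite{PINN} need strong solutions. First-order least-squares losses are quasi-optimal on arbitrary classes \cite{CDG}, but the flux must be approximated along with the solution. Weak adversarial networks (WAN) \cite{WAN} admit best approximation results \cite{BBH}, but require solving a nonconvex min--max problem.

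Hu, Jin and Wang \cite{HJW} proposed the iterative deep Ritz method (IDRM), which replaces a monotone problem by a sequence of Ritz minimizations. Related schemes appear in \cite{D2RM,RUNN,NeRI}. The analysis in \cite{HJW} requires the networks to approximate the exact minimizer of \emph{every} surrogate loss. Accordingly, \cite[Theorem 4.2]{HJW} assumes that these minimizers lie in $W^{1+r,p}(\Omega)$ with $r>1$. With rough coefficients this can fail even when the solution is itself a network. It is therefore natural to ask whether Ritz minimizations alone can find a near-best approximation of the solution when nothing else is approximable, and how many are needed.

We answer the first question affirmatively, and determine the number in Hilbert spaces.
\begin{itemize}
\item An averaged IDRM satisfies C\'ea's lemma on every trial class and converges geometrically (Theorem \ref{thm:cea}). Each step trains one network on a standard Ritz loss, and the output is one network. The operator need not be differentiable, and all exponents $1<p<\infty$ are covered.
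\item In Hilbert spaces the method uses $O(\kappa^2\log(1/\varepsilon))$ Ritz steps, and no linear Ritz scheme does better (Theorem \ref{thm:lower}). Convex classes need only $O(\kappa)$ steps per error reduction \cite{NS}, so nonconvexity costs one factor of $\kappa$.
\item On a fixed Monte Carlo sample, the error is at most a constant times the best approximation error plus a statistical term for one network (Theorem \ref{thm:stat}). No regularity of the solution or the coefficients is assumed.
\end{itemize}
As in C\'ea's lemma for the DRM, each training problem is assumed to be solved to a tolerance $\delta$ within the class. We do not analyze the optimizer that does this.

The algorithm combines known ideas. Its outer loop uses exponentially weighted models as in Nesterov and Scrimali \cite{NS}, with the extrapolation of Popov \cite{Popov}. Its inner loop is the relaxed greedy algorithm of Jones and Barron \cite{Jones,Barron}, applied to the $Q$-aggregation functional from statistics \cite{DRZ}. Nesting the two loops resembles conditional gradient sliding \cite{LZ}. Conditional gradient estimates involve the diameter of the feasible set and give algebraic rates. The new point in our upper bound is that monotonicity absorbs the greedy error entirely. Hence the length of the inner loop depends neither on the trial class nor on the target accuracy.

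Section \ref{sec:pre} gives the setting and shows why the iteration without averaging fails. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:thm} states the results, and Section \ref{sec:proof} proves them. The constants $c,C>0$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{Mathematical formulation}
Let $X$ be a real Banach space, and write $\dual{v}{g}$ for the pairing of $v\in X$ and $g\in X'$. Given $\A:X\to X'$ and $f\in X'$, let $u^*$ solve
\begin{equation}\label{eq:main}
\A(u^*)=f.
\end{equation}
The \emph{trial class} $\N$ is an arbitrary nonempty subset of $X$, for instance a set of networks, and $u_0\in X$ is an initial guess. We fix a convex, G\^ateaux differentiable \emph{reference energy} $\Phi:X\to\R$. Errors are measured in its Bregman distance
\[
B(u,v)=\Phi(u)-\Phi(v)-\dual{u-v}{\Phi'(v)}.
\]

\begin{Assumption}\label{ass}
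There are a convex set $\mathcal C\supset\N\cup\{u_0,u^*\}$ and constants $K\ge1$, $s\in(1,2]$ and $0<\mu\le L$ such that, for all $u,v,w\in\mathcal C$ and $t\in[0,1]$,
\begin{itemize}
\item[{\rm(i)}] $B(u,v)\le K\big(B(u,w)+B(v,w)\big)$;
\item[{\rm(ii)}] $B(v+t(u-v),v)\le Kt^sB(u,v)$;
\item[{\rm(iii)}] $\dual{u-v}{\A(u)-\A(v)}\ge\mu\big(B(u,v)+B(v,u)\big)$;
\item[{\rm(iv)}] $\dual{u-w}{\A(u)-\A(v)}\le L\big(B(u,v)+B(w,u)\big)$.
\end{itemize}
\end{Assumption}

We write $\kappa=L/\mu$ and $s'=s/(s-1)$. Conditions (i) and (ii) concern only $\Phi$, and (i) with $w=u$ gives $B(u,v)\le KB(v,u)$. Conditions (iii) and (iv) say that $\A$ is strongly monotone and Lipschitz relative to $\Phi$, the latter in the sense of \cite{CST}.

\begin{Example}\label{ex:hilbert}
Let $X$ be a Hilbert space and $\Phi=\frac12\|\cdot\|^2$, so that $B(u,v)=\frac12\|u-v\|^2$. If $\A$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathcal C$, then Assumption \ref{ass} holds with $K=s=2$. This covers every bounded coercive bilinear form. It also covers the stationary Navier--Stokes operator on a ball that is small relative to the viscosity, as in \cite[Example 2.3]{HJW}.
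\end{Example}

The next example allows degenerate and singular equations.

\begin{Example}\label{ex:p}
Let $\Omega\subset\R^d$ be a bounded domain and $1<p<\infty$. Let $\D w\in\R^{d'}$ denote either $(w,\nabla w)$ or $\nabla w$. Let $X$ be a closed subspace of $W^{1,p}(\Omega)$ on which $\|\D w\|_{L^p}$ is an equivalent norm. Set
\[
\dual{v}{\A(u)}=\int_\Omega a(x,\D u)\cdot\D v\,{\rm d}x,\qquad
\dual{v}{f}=\int_\Omega\mathbf f\cdot\D v\,{\rm d}x,\qquad
\Phi(u)=\frac1p\int_\Omega|\D u|^p\,{\rm d}x .
\]
Here $\mathbf f\in L^{p'}(\Omega)^{d'}$, the flux $a$ is measurable in $x$, $a(x,0)=0$, and for some $c_1,c_2>0$ and all $\xi\ne\zeta$,
\begin{equation}\label{eq:flux}
\begin{aligned}
(a(x,\xi)-a(x,\zeta))\cdot(\xi-\zeta)&\ge c_1(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2,\\
|a(x,\xi)-a(x,\zeta)|&\le c_2(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|.
\end{aligned}
\end{equation}
Problem \eqref{eq:main} has a unique solution by the Browder--Minty theorem. Assumption \ref{ass} holds with $\mathcal C=X$, $s=\min\{p,2\}$, $K=K(p)$, $\mu=c(p)c_1$ and $L=C(p)c_2$.
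\end{Example}

To verify this, let $b(\xi,\zeta)$ be the Bregman distance of $\varphi(\xi)=|\xi|^p/p$. Put $F(\xi)=|\xi|^{(p-2)/2}\xi$ and $\psi_r(y)=(r+y)^{p-2}y^2$. We use the standard equivalences
\[
(\varphi'(\xi)-\varphi'(\zeta))\cdot(\xi-\zeta)\simeq|F(\xi)-F(\zeta)|^2\simeq(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2\simeq\psi_{|\zeta|}(|\xi-\zeta|),
\]
whose constants depend only on $p$; see \cite{DK}. For $t\in[0,1]$ we have
\begin{equation}\label{eq:psi}
t^{\max\{p,2\}}\psi_r(y)\le\psi_r(ty)\le t^{\min\{p,2\}}\psi_r(y).
\end{equation}
Integrating along the segment from $\zeta$ to $\xi$ shows that $b(\xi,\zeta)$ is equivalent to the same four quantities. Now (i) follows from the triangle inequality for $F$, (ii) from \eqref{eq:psi}, and (iii) from \eqref{eq:flux}. For (iv), put $r=|\xi|$, $y_1=|\xi-\zeta|$ and $y_2=|\xi-\chi|$. Since $\psi_r(y)/y$ is increasing,
\[
|a(x,\xi)-a(x,\zeta)|\,|\xi-\chi|\le Cc_2\frac{\psi_r(y_1)}{y_1}y_2\le Cc_2\big(\psi_r(y_1)+\psi_r(y_2)\big)\le Cc_2\big(b(\xi,\zeta)+b(\chi,\xi)\big).
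\]
All four conditions thus hold pointwise, and they persist when ${\rm d}x$ is replaced by an empirical measure. Moreover, $B(u,v)\simeq\|F(\D u)-F(\D v)\|_{L^2}^2$ is the natural error measure for $p$-growth problems.

Our negative results use the following classical problem.

\begin{Example}\label{ex:oblique}
Let $\Omega$ be the unit disc and $X=\{u\in H^1(\Omega):\int_\Omega u=0\}$, with $\|u\|=\|\nabla u\|_{L^2}$. With $\xi^\perp=(-\xi_2,\xi_1)$ and $\beta>0$, set
\[
\dual{v}{\A u}=\int_\Omega\big(\nabla u+\beta(\nabla u)^\perp\big)\cdot\nabla v\,{\rm d}x .
\]
This is the oblique derivative problem for the Laplacian. It fits Example \ref{ex:hilbert} with $\mu=1$ and $\kappa=\sqrt{1+\beta^2}$.
\end{Example}

\subsection{Challenges with nonconvex trial classes}
Table \ref{tab} lists what the existing solvers ask of the trial class and of the optimizer.

\begin{table}[ht]
\centering
\caption{Requirements for an error bound.}\label{tab}
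\begin{tabular}{l|l|l|l}
\toprule
method & must be approximable & training problem & needs an energy\\
\midrule
DRM & solution & minimization & yes\\
PINN & solution, to second order & minimization & no\\
first-order least squares & solution and flux & minimization & no\\
WAN & solution & min--max & no\\
IDRM & every exact update & minimization & no\\
averaged IDRM & solution & minimization & no\\
\bottomrule
\end{tabular}
\end{table}

The entry for the IDRM is not an artifact of its analysis. In a Hilbert space, consider
\begin{equation}\label{eq:plain}
u_{k+1}\in\mathop{\arg\min}_{w\in\N}\Big\{\frac{\lambda_k}2\|w-u_k\|^2+\dual{w-u_k}{\A(u_k)-f}\Big\},\qquad\lambda_k>0 .
\end{equation}
For Example \ref{ex:oblique} this is the IDRM of \cite{HJW} with exact training over $\N$, after rescaling the step size. Part (i) below is the familiar argument for iterative projection onto a nonconvex set; compare \cite{Blu}.

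\begin{Proposition}\label{prop:fail}
\begin{itemize}
\item[{\rm(i)}] In Example \ref{ex:hilbert} with $\lambda_k=L^2/\mu$, the iteration \eqref{eq:plain} satisfies
\[
\|u_{k+1}-u^*\|\le2\sqrt{1-\kappa^{-2}}\,\|u_k-u^*\|+\inf_{v\in\N}\|v-u^*\|.
\]
The factor is less than one if $\kappa<2/\sqrt3$.
\item[{\rm(ii)}] In Example \ref{ex:oblique} with $\kappa>2/\sqrt3$, there are $f$, a class $\N\ni u^*$ and $u_0\in\N$ such that $\|u_k-u^*\|=\|u_0-u^*\|>0$ for all $k$ and all step sizes.
\end{itemize}
\end{Proposition}
\begin{proof}
(i) Identify $X'$ with $X$. Then $u_{k+1}$ is a point of $\N$ nearest to $y=u_k-\mu L^{-2}(\A(u_k)-f)$. Hence $\|u_{k+1}-u^*\|\le\|v-u^*\|+2\|y-u^*\|$ for all $v\in\N$. Expanding the square gives $\|y-u^*\|^2\le(1-\kappa^{-2})\|u_k-u^*\|^2$.

(ii) Take $f=0$, so that $u^*=0$. Let $\N$ consist of $0$ and the functions $\omega\cdot x$ with $|\omega|=1$, and let $u_0\neq0$. If $u_k=\omega\cdot x$, put $w=(\frac12\omega-\frac{\sqrt3}2\omega^\perp)\cdot x\in\N$. Then $\|w-u_k\|=\|0-u_k\|$ and $\dual{w}{\A u_k}=\frac\pi2(1-\sqrt3\beta)<0$. So $w$ has a smaller loss than $0$, and $u_{k+1}\ne0$.
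\end{proof}

Since $w$ and $0$ are equally far from $u_k$, a trust region does not help in (ii).

\section{The averaged iterative deep Ritz method}\label{sec:alg}
\subsection{Derivation of the method}
The algorithm accesses $\N$ only through the DRM for the reference energy.

\begin{Definition}
Fix a tolerance $\delta\ge0$. For $g\in X'$, a \emph{Ritz step} returns any $w=\Ritz(g)\in\N$ with
\begin{equation}\label{eq:ritz}
\Phi(w)-\dual wg\le\Phi(v)-\dual vg+\delta\qquad\text{for all }v\in\N .
\end{equation}
\end{Definition}

The comparison is only with members of $\N$. So $\delta$ is a pure optimization error, and $w$ may be far from the minimizer over $X$.

Define
\[
G(u)=\Phi'(u)-\mu^{-1}(\A(u)-f).
\]
Up to a constant, the Ritz loss with source $G(u)$ equals $B(w,u)+\mu^{-1}\dual{w-u}{\A(u)-f}$, a surrogate loss of the type \eqref{eq:plain}. We make two changes to that iteration. First, the source is a running average of the values $G(u_k)$. Second, each $u_k$ is a convex combination of $m$ members of $\N$, built greedily by $m$ Ritz steps. The greedy objective is the mean of two quantities: the loss of the combination, and the average loss of its members. The second quantity penalizes the spread of the members. A last Ritz step compresses the final combination into one member of $\N$.

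The parameters are
\begin{equation}\label{eq:par}
\tau=\frac1{16K(\kappa+K^2)},\quad m=\Big\lceil4\Big(\frac{4K}\tau\Big)^{\frac1{s-1}}\Big\rceil,\quad\theta_j=\frac2{j+1},\quad\gamma_j=\min\{1,K\theta_j^{s-1}\}.
\end{equation}
They depend only on $K$, $s$ and $\kappa$. The numerical constants have not been optimized.

\begin{algorithm}[ht]
\caption{Averaged IDRM}\label{alg}
\begin{algorithmic}[1]
\State $h_0=\Phi'(u_0)$.
\For{$k=1,\dots,n$}
\State $g_k=(1-\tau)h_{k-1}+\tau G(u_{k-1})$ and $z_0=u_{k-1}$.
\For{$j=1,\dots,m$}
\State $w_j=\Ritz\Big(\dfrac{2g_k-(1-\gamma_j)\Phi'(z_{j-1})}{1+\gamma_j}\Big)$ and $z_j=(1-\theta_j)z_{j-1}+\theta_jw_j$.
\EndFor
\State $u_k=z_m$ and $h_k=(1-\tau)h_{k-1}+\tau G(u_k)$.
\EndFor
\State \Return $\widehat u=\Ritz(\Phi'(u_n))\in\N$.
\end{algorithmic}
\end{algorithm}

\subsection{Practical aspects of the solver}\label{ssec:prac}
Consider Example \ref{ex:p} with $|\Omega|=1$ and $\N\subset X\cap C^1(\overline\Omega)$. Draw independent uniform points $X_1,\dots,X_N\in\Omega$ once. The \emph{sampled method} is Algorithm \ref{alg} with the integrals in $\Phi$, $\A$ and $f$ replaced by sample means. A source is then an array $(\mathbf g_i)_{i=1}^N$ of vectors, and a Ritz step minimizes, to tolerance $\delta$,
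\[
\frac1N\sum_{i=1}^N\Big(\frac1p|\D w(X_i)|^p-\mathbf g_i\cdot\D w(X_i)\Big)\qquad\text{over }w\in\N .
\]
The combinations $z_j$ and $u_k$ enter only through the values of $\D z_j$ and $\D u_k$ at the sample points. So the method stores one network and a fixed number of arrays. It uses no test network and no derivative of the flux $a$.

\section{Convergence results}\label{sec:thm}
The main result is C\'ea's lemma for Algorithm \ref{alg}.

\begin{Theorem}\label{thm:cea}
Let Assumption \ref{ass} hold, with $\N$ an arbitrary nonempty set. The output $\widehat u\in\N$ of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:cea}
B(\widehat u,u^*)\le C\Big(\kappa^{s'}\inf_{v\in\N}B(v,u^*)+\kappa\delta+(1-\tau)^nB(u_0,u^*)\Big).
\end{equation}
For $\varepsilon\in(0,\frac12]$, at most $C\kappa^{s'}\log(1/\varepsilon)$ Ritz steps are needed to reach $(1-\tau)^n\le\varepsilon$. The constant $C$ depends only on $K$ and $s$.

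In particular, in Example \ref{ex:hilbert}, after $T=nm+1$ Ritz steps,
\begin{equation}\label{eq:ceaH}
\|\widehat u-u^*\|\le C\Big(\kappa\inf_{v\in\N}\|v-u^*\|+\sqrt{\kappa\delta}+e^{-cT/\kappa^2}\|u_0-u^*\|\Big)
\end{equation}
with absolute constants $c$ and $C$.
\end{Theorem}

Up to an absolute factor, the first term of \eqref{eq:ceaH} is the classical bound for the Galerkin method on a linear space.

\begin{Remark}
The theorem can be applied after the fact to the finite class consisting of the networks actually produced and one reference network $v$. Thus training need not find global minimizers. If each run matches these finitely many competitors up to $\delta$, then \eqref{eq:cea} holds with $B(v,u^*)$ in place of the infimum.
\end{Remark}

Next we show that the rate in \eqref{eq:ceaH} cannot be improved. We use the analogue of the linear span condition from first-order optimization.

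\begin{Definition}
Let $\A$ be linear and $\Phi=\frac12\|\cdot\|^2$ on a Hilbert space. A \emph{linear Ritz scheme} with $T$ steps computes $w_{k+1}=\Ritz(g^k)$ with $\delta=0$ for $k=0,\dots,T-1$, where
\[
g^k\in\operatorname{span}\big(\{f\}\cup\{\Phi'(w_i),\A w_i,\A^*w_i:1\le i\le k\}\big).
\]
It returns an element of $\operatorname{span}\{w_1,\dots,w_T\}$. All coefficients may be chosen in any way.
\end{Definition}

With initial guess $0$, this includes \eqref{eq:plain} and Algorithm \ref{alg}. It also allows momentum, training additive corrections, and exact Galerkin solves on the span of the networks found so far.

\begin{Theorem}\label{thm:lower}
Consider Example \ref{ex:oblique} with $\kappa\ge4$. There are $f\neq0$ and a closed class $\N$ containing $0$ and $u^*$ such that, for every $T$, the output $u$ of every linear Ritz scheme with $T$ steps satisfies
\[
\|u-u^*\|\ge\frac15\Big(1-\frac8{\kappa^2}\Big)^T\|u^*\|.
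\]
\end{Theorem}

Together, the two theorems show that for $\kappa\ge4$ and $\varepsilon\le\frac1{10}$, the worst-case number of Ritz steps needed to reach relative error $\varepsilon$ when $u^*\in\N$ is
\[
\Theta\big(\kappa^2\log(1/\varepsilon)\big).
\]
The worst case is over all trial classes, and a particular architecture may need fewer steps.

\begin{Remark}
Monotonicity cannot be replaced by well-posedness. Suppose that $\A$ is linear and invertible, and that $u^*\neq0$ satisfies $\dual{u^*}{\A u^*}=0$. For $\N=\R u^*$, every step of every linear Ritz scheme returns $0$.
\end{Remark}

Last we bound the error of the sampled method.

\begin{Theorem}\label{thm:stat}
In the setting of Section \ref{ssec:prac}, let $u_0=0$. Suppose that $|\D w|\le M$ on $\Omega$ for all $w\in\N$, and that $|\mathbf f|\le M^{p-1}$. Suppose that $\N$ contains an $(M/N)$-net of at most $e^{\mathcal H}$ elements for the norm $\sup_\Omega|\D w|$. Let $\alpha\in(0,1)$ and
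\[
\Delta=\frac{\mathcal H+\log(4/\alpha)}N\le1 .
\]
Then, with probability at least $1-\alpha$, for all $n$ the output of the sampled method satisfies
\[
B(\widehat u,u^*)\le C\Big(\inf_{v\in\N}B(v,u^*)+M^p\Delta^{\min\{1,p'/2\}}+M^p(1-\tau)^n+\delta\Big).
\]
The constant $C$ depends only on $p$, $c_1$ and $c_2$, and not on the dimension.
\end{Theorem}

The entropy is that of a single network, although the same sample is reused in all $nm+1$ training runs.

\begin{Remark}
Let $p\le2$. Suppose that classes with $P$ parameters and a common bound $M$ satisfy $\mathcal H\le CP\log(PN)$ and $\inf_vB(v,u^*)\le CP^{-\gamma}$. Balancing the terms, with $O(\log N)$ Ritz steps, gives
\[
B(\widehat u,u^*)\le C\big((\log N/N)^{\gamma/(1+\gamma)}+\delta\big).
\]
For example, let $p=2$, $X=H^1((0,1)^d)$ and $u^*\in W^{1+\nu,\infty}$ with an integer $\nu\ge1$. By \cite[Proposition 4.8]{GR}, for every $\gamma<2\nu/d$, tanh networks of fixed depth with $P$ nonzero, polynomially bounded weights approximate $u^*$ in $W^{1,\infty}$ to accuracy $CP^{-\gamma/2}$. Let $\N$ consist of those networks with $|\D w|\le M$, for a sufficiently large fixed $M$. For small enough $\delta$, the squared $H^1$ error is then $N^{-2\nu/(2\nu+d)+o(1)}$. This exponent was obtained in \cite{Lu} for the DRM on a linear symmetric problem. Here it holds for nonlinear, nonsymmetric fluxes that are only measurable in $x$.
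\end{Remark}

\section{Proofs of Theorems \ref{thm:cea}--\ref{thm:stat}}\label{sec:proof}
\subsection{Proof of Theorem \ref{thm:cea}}
For a finitely supported probability measure $\rho$ on $\mathcal C$, define its mean and its spread by
\[
z_\rho=\E_\rho w,\qquad V(\rho)=\E_\rho\Phi(w)-\Phi(z_\rho)\ge0 .
\]
We call $\rho$ an \emph{ensemble} if it is supported in $\N$, and write $[v]$ for the point mass at $v$. The definition of $B$ gives
\begin{equation}\label{eq:var}
\E_\rho B(w,z)=V(\rho)+B(z_\rho,z)\qquad\text{for all }z\in X.
\end{equation}
For $g\in X'$ let
\[
Q_g(\rho)=\tfrac12\Phi(z_\rho)+\tfrac12\E_\rho\Phi(w)-\dual{z_\rho}g=\Phi(z_\rho)+\tfrac12V(\rho)-\dual{z_\rho}g .
\]
Throughout we put $\eta=\tau/8$ and $\sigma=1/(16K)$.

We first show that the inner loop minimizes $Q_{g_k}$, up to an error proportional to the spread of the competitor.

\begin{Lemma}\label{lem:inner}
For each $k\ge1$ there is an ensemble $\pi_k$ with mean $u_k$ such that, for every ensemble $\rho$,
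\begin{align}
Q_{g_k}(\pi_k)&\le Q_{g_k}(\rho)+\eta V(\rho)+\delta,\label{eq:in1}\\
Q_{g_k}(\rho)-Q_{g_k}(\pi_k)&\ge4\sigma B(z_\rho,u_k)-\eta\big(V(\pi_k)+V(\rho)\big)-2\delta.\label{eq:in2}
\end{align}
\end{Lemma}
\begin{proof}
Write $Q=Q_{g_k}$. Let $\pi^0=[z_0]$ and $\pi^j=(1-\theta_j)\pi^{j-1}+\theta_j[w_j]$, so that $\pi^j$ has mean $z_j$. Since $\theta_1=1$, the measure $\pi_k:=\pi^m$ is an ensemble.

Convexity of $B(\cdot,z_{j-1})$ and Assumption \ref{ass}(ii) give $B(z_j,z_{j-1})\le\theta_j\gamma_jB(w_j,z_{j-1})$. Therefore
\begin{align*}
\Phi(z_j)&=\Phi(z_{j-1})+\theta_j\dual{w_j-z_{j-1}}{\Phi'(z_{j-1})}+B(z_j,z_{j-1})\\
&\le(1-\theta_j)\Phi(z_{j-1})+\theta_j\big(\Phi(w_j)-(1-\gamma_j)B(w_j,z_{j-1})\big).
\end{align*}
It follows that
\[
Q(\pi^j)\le(1-\theta_j)Q(\pi^{j-1})+\theta_j\ell_j(w_j),\qquad
\ell_j(w):=\Phi(w)-\tfrac{1-\gamma_j}2B(w,z_{j-1})-\dual w{g_k}.
\]
Up to a constant, $\ell_j$ is the Ritz loss that defines $w_j$, multiplied by $\frac{1+\gamma_j}2\le1$. Averaging \eqref{eq:ritz} over $\rho$ and using \eqref{eq:var}, we get
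\[
\ell_j(w_j)\le\E_\rho\ell_j(w)+\delta\le Q(\rho)+\tfrac{\gamma_j}2V(\rho)+\delta .
\]
When the recursion is unrolled, step $j$ has the weight $\omega_j=\theta_j\prod_{i=j+1}^m(1-\theta_i)=\frac{2j}{m(m+1)}$. These weights sum to one, and $\sum_j\omega_j\theta_j\le4/m$. By Jensen's inequality and \eqref{eq:par},
\[
\frac12\sum_{j=1}^m\omega_j\gamma_j\le\frac K2\Big(\frac4m\Big)^{s-1}\le\frac\tau8=\eta .
\]
This proves \eqref{eq:in1}.

For \eqref{eq:in2}, let $\bar\rho=\frac12(\pi_k+\rho)$, with mean $\bar z$. By Assumption \ref{ass}(i),
\[
J:=\tfrac12\Phi(u_k)+\tfrac12\Phi(z_\rho)-\Phi(\bar z)=\tfrac12\big(B(u_k,\bar z)+B(z_\rho,\bar z)\big)\ge\frac{B(z_\rho,u_k)}{2K}.
\]
We have $Q(\bar\rho)=\frac12(Q(\pi_k)+Q(\rho)-J)$ and $V(\bar\rho)=\frac12(V(\pi_k)+V(\rho))+J$. Applying \eqref{eq:in1} to $\bar\rho$ gives
\[
Q(\rho)-Q(\pi_k)\ge(1-2\eta)J-\eta\big(V(\pi_k)+V(\rho)\big)-2\delta .
\]
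Since $1-2\eta\ge\frac12$, this implies \eqref{eq:in2}.
\end{proof}

Next we compare the output with an arbitrary $v\in\N$. The residual of $v$, tested only against the class, is measured by
\begin{equation}\label{eq:gap}
\Gamma(v)=\sup_{w\in\N}\Big\{\mu^{-1}\dual{v-w}{\A(v)-f}-\tfrac14B(w,v)\Big\}\ge0 .
\end{equation}
The following estimate does not involve $u^*$, so it will also apply to the sampled method.

\begin{Proposition}\label{prop:key}
For every $v\in\N$,
\[
B(\widehat u,v)\le11K^2\Big((1-\tau)^nB(v,u_0)+\Gamma(v)+\frac{2\delta}\tau\Big).
\]
\end{Proposition}
\begin{proof}
For $k\ge1$ put
\[
b_k=B(u_k,u_{k-1}),\qquad V_k=V(\pi_k),\qquad r_k=\sigma b_k+\eta V_k+2\delta .
\]
Put also $\pi_0=[u_0]$ and $r_0=0$. The proof has four steps.

\medskip\noindent\textit{Step 1. The measure $\pi_k$ nearly minimizes $Q_{h_k}$.}
We claim that for all $k\ge0$ and all ensembles $\rho$,
\begin{equation}\label{eq:lead}
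Q_{h_k}(\rho)-Q_{h_k}(\pi_k)+r_k\ge3\sigma B(z_\rho,u_k)-\eta V(\rho).
\end{equation}
For $k=0$ the left side equals $B(z_\rho,u_0)+\frac12V(\rho)$, so the claim holds.

Let $k\ge1$ and $z=z_\rho$. The three-point identity and Assumption \ref{ass}(i) give
\[
\dual{z-u_k}{\Phi'(u_k)-\Phi'(u_{k-1})}=B(z,u_{k-1})-B(z,u_k)-b_k\le K^2\big(B(z,u_k)+b_k\big).
\]
Assumption \ref{ass}(iv) gives
\[
\mu^{-1}\dual{u_k-z}{\A(u_k)-\A(u_{k-1})}\le\kappa\big(b_k+B(z,u_k)\big).
\]
Now $h_k-g_k=\tau(G(u_k)-G(u_{k-1}))$ and $\tau(\kappa+K^2)=\sigma$. Adding the two estimates therefore yields
\[
\dual{z-u_k}{h_k-g_k}\le\sigma\big(b_k+B(z,u_k)\big).
\]
Subtracting this from \eqref{eq:in2} proves \eqref{eq:lead}.

\medskip\noindent\textit{Step 2. Monotonicity controls the spread.}
For $k\ge1$, the definition of $G$ and Assumption \ref{ass}(iii) give
\begin{align*}
Q_{G(u_k)}([v])-Q_{G(u_k)}(\pi_k)&=B(v,u_k)+\mu^{-1}\dual{v-u_k}{\A(u_k)-f}-\tfrac12V_k\\
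&\le\mu^{-1}\dual{v-u_k}{\A(v)-f}-B(u_k,v)-\tfrac12V_k .
\end{align*}
Average the expression in \eqref{eq:gap} over $\pi_k$ and use \eqref{eq:var}. This bounds the first term on the right by $\Gamma(v)+\frac14(V_k+B(u_k,v))$. Hence
\begin{equation}\label{eq:mono}
Q_{G(u_k)}([v])-Q_{G(u_k)}(\pi_k)\le\Gamma(v)-\tfrac14V_k .
\end{equation}

\medskip\noindent\textit{Step 3. Contraction.}
Define $E_k=Q_{h_k}([v])-Q_{h_k}(\pi_k)+r_k$. Then $E_0=B(v,u_0)$, and \eqref{eq:lead} with $\rho=[v]$ gives $E_k\ge3\sigma B(v,u_k)$. Next, \eqref{eq:lead} at index $k-1$ with $\rho=\pi_k$ gives
\[
Q_{h_{k-1}}([v])-Q_{h_{k-1}}(\pi_k)\le E_{k-1}-3\sigma b_k+\eta V_k .
\]
Since $Q_{h_k}=(1-\tau)Q_{h_{k-1}}+\tau Q_{G(u_k)}$, this and \eqref{eq:mono} imply
\begin{align*}
E_k&\le(1-\tau)\big(E_{k-1}-3\sigma b_k+\eta V_k\big)+\tau\big(\Gamma(v)-\tfrac14V_k\big)+\sigma b_k+\eta V_k+2\delta\\
&\le(1-\tau)E_{k-1}+\tau\Gamma(v)+2\delta .
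\end{align*}
In the last line we used $3(1-\tau)\ge1$ and $2\eta=\tau/4$. Iterating, we obtain
\begin{equation}\label{eq:un}
B(v,u_n)\le\frac{16K}3\Big((1-\tau)^nB(v,u_0)+\Gamma(v)+\frac{2\delta}\tau\Big).
\end{equation}

\medskip\noindent\textit{Step 4. Compression.}
The Ritz loss with source $\Phi'(u_n)$ equals $B(\cdot,u_n)$ up to a constant. So $B(\widehat u,u_n)\le B(v,u_n)+\delta$. By Assumption \ref{ass}(i), $B(\widehat u,v)\le K(2B(v,u_n)+\delta)$. Inserting \eqref{eq:un} and using $K\delta\le\frac{K^2}3\cdot\frac{2\delta}\tau$ completes the proof.
\end{proof}

It remains to bound $\Gamma(v)$ by the approximation error.

\begin{Lemma}\label{lem:young}
For $v,w\in\mathcal C$ and $\lambda\in(0,1]$,
\[
\mu^{-1}\dual{v-w}{\A(v)-f}\le\lambda B(w,v)+(K/\lambda)^{\frac1{s-1}}\kappa^{s'}B(v,u^*).
\]
\end{Lemma}
\begin{proof}
For $t\in(0,1]$, apply Assumption \ref{ass}(iv) to the points $v$, $u^*$ and $v+t(w-v)$, and then apply (ii). This gives
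\[
t\dual{v-w}{\A(v)-f}\le L\big(B(v,u^*)+Kt^sB(w,v)\big).
\]
Divide by $\mu t$ and choose $t=(\lambda/(K\kappa))^{1/(s-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cea}]
Let $v\in\N$. Lemma \ref{lem:young} with $\lambda=\frac14$ gives $\Gamma(v)\le C\kappa^{s'}B(v,u^*)$. By Assumption \ref{ass}(i),
\begin{equation}\label{eq:tri}
B(\widehat u,u^*)\le KB(\widehat u,v)+K^2B(v,u^*),\qquad B(v,u_0)\le K\big(B(v,u^*)+B(u_0,u^*)\big).
\end{equation}
Since $\tau^{-1}\le C\kappa$, Proposition \ref{prop:key} gives \eqref{eq:cea} after taking the infimum over $v$.

The algorithm makes $nm+1$ Ritz steps, and $m\le C\kappa^{1/(s-1)}$. Choosing $n=\lceil\tau^{-1}\log(1/\varepsilon)\rceil$ gives the stated count. For $K=s=2$ we have $\tau/m\ge c\kappa^{-2}$, and \eqref{eq:ceaH} follows by taking square roots.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We construct a sequence of decoys that converges slowly to the first component of the solution. No available source distinguishes the decoys not yet found, and the energy favors the first of them. So each Ritz step finds at most one new decoy.

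\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Step 1. Coordinates.}
Identify $X'$ with $X$, so that $\Phi'$ is the identity. For $l\ge1$ let $\phi_l$ and $\tilde\phi_l$ be the real and imaginary parts of $z^l/\sqrt{\pi l}$, where $z$ is the complex coordinate on the disc. These functions are orthonormal in $X$. The Cauchy--Riemann equations give
\[
\A\phi_l=\phi_l+\beta\tilde\phi_l,\qquad\A\tilde\phi_l=\tilde\phi_l-\beta\phi_l .
\]
The same holds for $\A^*$ with $-\beta$ in place of $\beta$. Thus their closed span is invariant under $\A$ and $\A^*$. We identify it with $H\times H$, where $H=\ell^2\oplus\ell^2$, so that
\[
\A(x,y)=(x-\beta y,\ y+\beta x),\qquad\A^*(x,y)=(x+\beta y,\ y-\beta x).
\]
Let $\Pi$ be the orthogonal projection of $H$ onto its first summand, and let $S=I+\beta^2\Pi$.

\medskip\noindent\textit{Step 2. The decoys.}
Let $q=1-8/\kappa^2\in[\frac12,1)$. On $\ell^2$, with basis $(e_j)_{j\ge0}$, define
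\[
R=\tfrac12I+\big[q^{|i-j|}\big]_{i,j\ge0},\qquad\Lambda=\operatorname{diag}\big(3,\tfrac{\kappa^2}2,\tfrac{\kappa^2}2,\dots\big).
\]
The symbol of the Toeplitz matrix is the Poisson kernel, with values in $[0,\frac{1+q}{1-q}]$. Hence
\[
\tfrac12I\le R\le\tfrac2{1-q}I=\tfrac{\kappa^2}4I .
\]
For $\xi=\xi_0e_0+\xi'$ with $\xi'\perp e_0$, the identity $R_{00}=\frac32$ gives
\[
\|R^{1/2}\xi\|^2\le2R_{00}\xi_0^2+2\|R^{1/2}\xi'\|^2\le3\xi_0^2+\tfrac{\kappa^2}2\|\xi'\|^2 .
\]
Therefore $R\le\Lambda\le\frac{\kappa^2}2I\le\kappa^2R$. So the operators
\[
R_1=\beta^{-2}(\Lambda-R),\qquad R_2=\beta^{-2}(\kappa^2R-\Lambda)
\]
are positive semidefinite. Since $\kappa^2=1+\beta^2$, they satisfy $R_1+R_2=R$ and $R+\beta^2R_1=\Lambda$. Set
\[
d_j=q^j\big(R_1^{1/2}e_j,\,R_2^{1/2}e_j\big)\in H,\qquad j\ge0 .
\]
Then $\dual{d_i}{d_j}=q^{i+j}R_{ij}$ and $\dual{Sd_i}{d_j}=q^{i+j}\Lambda_{ij}$. In particular,
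\begin{equation}\label{eq:gram}
\|d_j\|^2=\tfrac32q^{2j},\qquad\dual{d_i}{d_j}=q^{2j}\ \text{ and }\ \dual{Sd_i}{d_j}=0\quad\text{for }i<j .
\end{equation}
Put $x_j=d_0-d_j$ for $j\ge0$ and $x_\infty=d_0$. Define
\[
\N=\{x_0,x_1,\dots,x_\infty\}\times\Pi H,\qquad u^*=(d_0,-\beta\Pi d_0),\qquad f=\A u^*=\big(Sd_0,\ \beta(I-\Pi)d_0\big).
\]
The class $\N$ is closed and contains $0$ and $u^*$. Moreover $\|u^*\|^2=\dual{Sd_0}{d_0}=3$.

\medskip\noindent\textit{Step 3. One decoy per step.}
Let $W_0=\{0\}$ and $W_k=\operatorname{span}\{x_1,\dots,x_k\}$. We show by induction that $w_1,\dots,w_k\in W_k\times\Pi W_k$.

Assume this for some $k\ge0$, and write the next source as $g^k=(g',g'')$. Use the formulas for $f$, $\A$ and $\A^*$, together with $\Pi=\beta^{-2}(S-I)$. They give
\[
g'\in W_k+S\operatorname{span}\{d_0,\dots,d_k\},\qquad\Pi g''\in\Pi W_k .
\]
By \eqref{eq:gram}, for every $j>k$ the vector $d_j$ is orthogonal to $W_k$ and to $Sd_0,\dots,Sd_k$. So it is orthogonal to $g'$.

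The Ritz problem splits into its two components. In the second component the minimizer is $\Pi g''\in\Pi W_k$. In the first, for $k<j\le\infty$ and with $q^\infty=0$,
\[
\tfrac12\|x_j\|^2-\dual{x_j}{g'}=\tfrac12\|d_0\|^2-\dual{d_0}{g'}-\tfrac14q^{2j}.
\]
This is strictly increasing in $j$. So minimizers exist, and all of them lie in $\{x_0,\dots,x_{k+1}\}$. This completes the induction.

\medskip\noindent\textit{Step 4. The error.}
The output $u=(x,y)$ has $x\in W_T$, and so $\dual{d_0-x}{d_{T+1}}=q^{2T+2}$. Therefore
\[
\|u-u^*\|\ge\frac{q^{2T+2}}{\|d_{T+1}\|}=\sqrt{\tfrac23}\,q^{T+1}=\frac{\sqrt2}3q^{T+1}\|u^*\|\ge\frac15q^T\|u^*\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}
We apply Proposition \ref{prop:key} to the sampled problem. Both $\Gamma(v)$ and the output involve only single members of $\N$, so no deviation bound for convex combinations is needed.

\begin{proof}[Proof of Theorem \ref{thm:stat}]
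Replace $w$, $a(x,\xi)$, $\mathbf f$ and $\delta$ by $w/M$, $M^{1-p}a(x,M\xi)$, $M^{1-p}\mathbf f$ and $M^{-p}\delta$. This preserves \eqref{eq:flux} and the algorithm, and divides $B$ by $M^p$. So we may assume $M=1$.

Let $r=\max\{p,2\}$ and $\Delta_*=\Delta^{r'/2}=\Delta^{\min\{1,p'/2\}}$. Then $1/N\le\Delta\le\Delta_*$. Fix a deterministic $v\in\N$ with $B(v,u^*)\le\inf_{w\in\N}B(w,u^*)+\Delta_*$. We write $\E_N$ for the sample mean, and $B_N$ and $\Gamma_N$ for the sampled versions of $B$ and $\Gamma$.

\medskip\noindent\textit{Step 1. Deviation bounds.}
For $w\in\N$ define
\[
Y_w(x)=b(\D w,\D v),\qquad Z_w(x)=\mu^{-1}\big(a(x,\D v)-\mathbf f\big)\cdot\D(v-w).
\]
Both are bounded by $C$ and are $C$-Lipschitz functions of $\D w(x)$ on the unit ball. We have $\E Y_w=B(w,v)$ and $\E Y_w^2\le CB(w,v)$. For $\xi,\zeta$ in the unit ball, $|\xi-\zeta|^r\le Cb(\xi,\zeta)$. Hence
\[
\E Z_w^2\le C\|\D(v-w)\|_{L^r}^2\le CB(w,v)^{2/r}.
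\]
By Bernstein's inequality, a variable $U$ bounded by $C$ satisfies
\[
|\E_NU-\E U|\le\sqrt{2\Delta\,\E U^2}+C\Delta
\]
outside an event of probability $2e^{-N\Delta}$. Apply this to $Y_w$ and $Z_w$ for all $w$ in the net. The total failure probability is at most $4e^{\mathcal H-N\Delta}=\alpha$. On the remaining event, Young's inequality gives
\begin{equation}\label{eq:dev}
|B_N(w,v)-B(w,v)|\le\tfrac12B(w,v)+C\Delta_*,\qquad|\E_NZ_w-\E Z_w|\le\tfrac1{16}B(w,v)+C\Delta_* .
\end{equation}
Passing from any $w\in\N$ to a nearest net point changes each term by at most $C/N$. So \eqref{eq:dev} holds for all $w\in\N$.

\medskip\noindent\textit{Step 2. The sampled residual.}
Lemma \ref{lem:young} with $\lambda=\frac1{16}$ gives $\E Z_w\le\frac1{16}B(w,v)+CB(v,u^*)$. Together with \eqref{eq:dev}, this yields
\[
\Gamma_N(v)=\sup_{w\in\N}\big\{\E_NZ_w-\tfrac14B_N(w,v)\big\}\le C\big(B(v,u^*)+\Delta_*\big).
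\]

\medskip\noindent\textit{Step 3. Conclusion.}
The sampled method is Algorithm \ref{alg} on the space $(\R^{d'})^N$, with trial class $\{(\D w(X_i))_{i=1}^N:w\in\N\}$. Conditions (i)--(iv) hold on this space with the same constants, because they hold pointwise. Since $B_N(v,0)\le1$, Proposition \ref{prop:key} gives
\[
B_N(\widehat u,v)\le C\big((1-\tau)^n+B(v,u^*)+\Delta_*+\delta\big).
\]
By \eqref{eq:dev}, $B(\widehat u,v)\le2B_N(\widehat u,v)+C\Delta_*$. The first inequality in \eqref{eq:tri} completes the proof.
\end{proof}

\section{Conclusion}
Ritz minimizations over an arbitrary trial class solve strongly monotone elliptic problems to within a constant of the best approximation error, whether or not the problem has an energy. In Hilbert spaces the worst-case number of minimizations for linear Ritz schemes is of order $\kappa^2\log(1/\varepsilon)$. Approximation results for the solution therefore give error bounds directly, including for discontinuous coefficients. Three questions remain open. We have no matching lower bound for $p\ne2$. We have not determined whether specific architectures admit fewer steps than the worst case. Finally, the method has not been tested numerically, and it is not known how far the conservative parameters \eqref{eq:par} can be relaxed in practice.

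\end{document}
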